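# ADJACENCY OF FACES AND A DICHOTOMY FOR INTEGER HULLS OVER A FINITE DOMAIN

Claude

*Autonomous unpublished manuscript*

Fix a finite set $D$ of integer vectors and a family $\Gamma$ of relations on $D$. We consider the convex hulls of the solution sets of all systems of constraints from $\Gamma$, and show that one kind of triangular face divides these classes of polytopes into two types. If the triangle does not occur, every face has an extended formulation of size polynomial in its own dimension. Adjacency of any two faces, in the sense of Bachem and Grötschel, can then be checked in polynomial time, provided the constraints are given as lists of tuples. If the triangle occurs, every stable set polytope is a face, and it is coNP-hard to check adjacency even of two edges. Hence, unless P = NP, adjacency of edges is tractable on such a class exactly when linear optimization is. The corresponding statement for vertices is false. The type of a class can also be read off its face lattices, by means of a single excluded face that depends only on $|D|$.

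*Key words:* Adjacency, Face Lattice, Integer Hull, Extended Formulation, Constraint Satisfaction, Dichotomy.

## 1. Introduction

An old hope in polyhedral combinatorics is that the difficulty of an optimization problem shows in the adjacency structure of its polytope. For vertices this is only partly true. Nonadjacency is NP-complete on travelling salesman, set covering and multilinear polytopes (cf. [16, 13, 5]), but stable set polytopes have a simple adjacency criterion [4]. Bondarenko's measure of complexity, the clique number of the graph of the polytope, fails as well. For unrestricted families of polytopes not even the face lattice determines the complexity (see [12]).

Bachem and Grötschel [1] extended adjacency to arbitrary faces. They showed how to check it in polynomial time when all inequalities or all generators of a polyhedron are listed. An integer hull comes with neither list. We prove that their notion captures the complexity of optimization on every class of integer hulls defined by a finite domain and a family of admissible constraints. The reason is a geometric dichotomy, which needs no complexity assumption.

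The closest earlier result is due to Thapper and Živný [19]. It implies that, for a finite family of constraints, optimization is either NP-hard or solved by the third Sherali–Adams relaxation. Their proof rests on the bounded width theorem [3], and in [20] they give lower bounds for relaxations in the hard case. We do not claim this optimization dichotomy, although we obtain it again by elementary means, at a level that depends on the family. The new results concern faces: the triangle criterion, the bounds in terms of the dimension of a face, the occurrence of all stable set polytopes in every hard class, and the complexity of adjacency. Common faces of particular hard classes were found by Maksimenko [11].

The remainder of this section fixes the notation and states the results. In Section 2 we characterize the two types by operations that preserve faces. Section 3 derives linear descriptions for the first type, and Section 4 constructs the faces that occur in the second. Section 5 settles the complexity of adjacency. The facts quoted in the proofs are collected in the appendix.

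Throughout, $D\subset\mathbb Z^m$ is a fixed nonempty finite set. The case $m=1$ is integer programming with bounded variables, and a set of unit vectors gives the usual assignment encoding. A *relation* is a subset of some $D^r$, and $\Gamma$ is a fixed, possibly infinite, family of relations.

An *instance* $I$ has variables $x_1,\dots,x_n$ ranging over $D$ and finitely many constraints $(x_{i_1},\dots,x_{i_r})\in R$ with $R\in\Gamma$. Variables may be repeated. In algorithmic statements each $R$ is given by the list of its tuples. The convex hull $P(I)\subset\mathbb R^{mn}$ of the solutions is a *$\Gamma$-polytope*. For a face $F$ of $P(I)$, the set of solutions lying in $F$ is denoted by $X(F)$. The projection of a relation $Q$ to a set $U$ of coordinates is $\mathrm{pr}_UQ$.

The join $F_1\vee F_2$ of two faces is the smallest face containing both. Following [1], two nonempty faces of a polytope with $\dim F_1\le\dim F_2$ are *adjacent* if

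$$\dim(F_1\vee F_2)=\dim F_2+1\quad\text{and}\quad\dim(F_1\cap F_2)=\dim F_1-1. \tag{1.1}$$

As in [1], a face may be given by a valid inequality or as the join of a list of vertices.

The *extension complexity* $\mathrm{xc}(F)$ is the least number of facets of a polyhedron having $F$ as an affine image. We write $\tau(F)$ for the largest size of a set of vertices of $F$ any three of which are the vertices of a triangular face. This is the analogue of the clique number in which edges with a common vertex must be adjacent too. The stable set polytope of a graph $G$ is $\mathrm{STAB}(G)$, and the *correlation polytope* is $\mathrm{COR}(q)=\mathrm{conv}\{xx^{\mathrm T}\mid x\in\{0,1\}^q\}$.

A triangular face of $P(I)$ is a *coordinate triangle* if for each of its vertices there is a variable on which this vertex differs from the other two, while those two agree. We call $\Gamma$ *wild* if some $\Gamma$-polytope has a coordinate triangle, and *tame* otherwise.

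**Theorem 1.1.** (a) *Let $\Gamma$ be tame. There is a constant $p=p(\Gamma)$ such that every nonempty $d$-dimensional face $F$ of a $\Gamma$-polytope satisfies*

$$\mathrm{xc}(F)\le(d|D|+1)^p\quad\text{and}\quad\tau(F)\le(d|D|+1)^2 .$$

*Linear optimization and adjacency of any two faces are solvable in polynomial time on $\Gamma$-polytopes.*

(b) *Let $\Gamma$ be wild. Every stable set polytope is affinely isomorphic to a face of a $\Gamma$-polytope. There are faces of arbitrarily large dimension $d$ for which both $\mathrm{xc}$ and $\tau$ are $2^{\Omega(\sqrt d)}$. Linear optimization is NP-hard. For all fixed $0\le k\le l$ with $l\ge1$, it is coNP-hard to decide whether a $k$-face and an $l$-face are adjacent.*

**Corollary 1.2.** *Choose $q\ge 2$ with $2^q>(|D|q(q+1)/2+1)^2$. The following are equivalent.*

(a) *$\Gamma$ is tame.*

(b) *No face of a $\Gamma$-polytope has the face lattice of $\mathrm{COR}(q)$.*

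(c) *The extension complexity of $\Gamma$-polytopes is bounded by a polynomial in their dimension.*

*If* P $\ne$ NP, *they are also equivalent to each of the following.*

(d) *Linear optimization over $\Gamma$-polytopes takes polynomial time.*

(e) *Adjacency of two edges of a $\Gamma$-polytope can be checked in polynomial time.*

It matters that constraints may be combined freely. Matching polytopes do not form such a class, and they satisfy (d) but not (c) [17].

**Example 1.3.** (a) Let $D\subset\mathbb Z$, and let $\Gamma$ consist of all sublattices of the powers of $D$. Since $x+y=\min(x,y)+\max(x,y)$, adjacent vertices are comparable. The vertices of a triangle thus form a chain, and the middle one agrees with the other two wherever those agree. So $\Gamma$ is tame.

(b) The constraint $x+y\le1$ on $\{0,1\}$ is wild, as $\mathrm{STAB}(K_3)$ shows. Two stable sets are adjacent if and only if their symmetric difference induces a connected graph [4]. Hence the case $k=l=0$ must be excluded in Theorem 1.1(b), unless P = NP.

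(c) For the constraint $x+y\le2$ on $\{0,1,2\}$, the polytope $P(I)$ is described by its constraints and the bounds $0\le x_i\le2$ (cf. [14]). By Corollary 4.2 this family is tame. The criterion in (b) shows that the polytope belonging to a graph $G$ has every edge of $2\,\mathrm{STAB}(G)$ as an edge. With the graph of Corollary 4.2 we get $2^q$ pairwise adjacent vertices in dimension $O(q^2)$, much as in [15]. So $\tau$ cannot be replaced by the clique number.

## 2. Characterization of tame families by means of operations

Let $D_0$ be the set of values that variables take at vertices of $\Gamma$-polytopes. Replacing $D$ by $D_0$ and each $R\subseteq D^r$ by $R\cap D_0^r$ removes no vertex, so it changes no polytope. From now on we assume $D=D_0$.

An operation $g:D^k\to D$ acts on tuples coordinatewise. It *preserves* a relation $Q$ if $g(x^1,\dots,x^k)\in Q$ for all $x^1,\dots,x^k\in Q$. Let $\mathcal C_k$ be the set of $k$-ary operations that preserve $X(F)$ for every instance $I$ and every face $F$ of $P(I)$. This set contains the projections $e_j(a_1,\dots,a_k)=a_j$ and is closed under permuting arguments.

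A relation is *invariant* if all members of all $\mathcal C_k$ preserve it. Invariance passes to products, intersections and projections to lists of coordinates. Every value occurs at a vertex, and a vertex is a face, so $g(a,\dots,a)=a$ for $g\in\mathcal C_k$. Hence invariance also survives fixing the values of some coordinates.

The first lemma is a polyhedral form of [19, Lemma 2.9].

**Lemma 2.1.** *For every $k$ there are an instance $I_k$ with variables indexed by $D^k$ and a face $F_k$ of $P(I_k)$ with $X(F_k)=\mathcal C_k$. Moreover, there is a probability distribution $\omega_k$, positive on all of $\mathcal C_k$, such that*

$$\sum_{g\in\mathcal C_k}\omega_k(g)\,g(a_1,\dots,a_k)=\frac{a_1+\dots+a_k}{k}\qquad\text{for all }a_1,\dots,a_k\in D. \tag{2.1}$$

**Proof.** Regard a $k$-ary operation as an assignment to variables indexed by $D^k$. The condition that it preserves a given $R\in\Gamma$ is a finite system of constraints with relation $R$. There are only finitely many $k$-ary operations, so finitely many of these systems give an instance $I_k$ whose solutions are the operations preserving all of $\Gamma$.

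Let $F_k$ be the smallest face containing $e_1,\dots,e_k$. Their barycenter lies in the relative interior of $F_k$. It is therefore a convex combination of all points of $X(F_k)$ with positive coefficients $\omega_k(g)$. This gives (2.1), with the sum taken over $X(F_k)$.

Let $x^1,\dots,x^k\in X(F)$ for a face $F$ of some $P(I)$. The points $g(x^1,\dots,x^k)$, $g\in X(F_k)$, are solutions of $I$. By (2.1) a positive convex combination of them lies in $F$, so they all lie in $F$. Thus $X(F_k)\subseteq\mathcal C_k$. Conversely, $g\in\mathcal C_k$ preserves $X(F_k)$, so $g=g(e_1,\dots,e_k)\in X(F_k)$. □

We fix the distributions $\omega_k$.

**Definition 2.2.** A real function $\varphi$ on an invariant relation $Q$ is *$\omega$-convex* if, for all $k$ and all $x^1,\dots,x^k\in Q$,

$$\sum_{g\in\mathcal C_k}\omega_k(g)\,\varphi\bigl(g(x^1,\dots,x^k)\bigr)\le\frac1k\sum_{j=1}^k\varphi(x^j). \tag{2.2}$$

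An element $a$ of an invariant set $B\subseteq D$ is *exposed in $B$* if it is the unique minimizer of an $\omega$-convex function on $B$.

Affine functions are $\omega$-convex by (2.1). So are nonnegative combinations of $\omega$-convex functions, each applied to some of the coordinates. A function that exposes $a$ will always be normalized to be $0$ at $a$ and at least $1$ elsewhere.

**Lemma 2.3.** *Let $\varphi$ be $\omega$-convex on a nonempty invariant relation $Q$.*

(a) *The set of minimizers of $\varphi$ is invariant.*

(b) *The function $z\mapsto\min\{\varphi(y)\mid y\in Q,\ y_i=z\}$ is $\omega$-convex on $\mathrm{pr}_iQ$.*

(c) *If $x$ is a vertex of $\mathrm{conv}(Q)$, then $x_i$ is exposed in $\mathrm{pr}_iQ$.*

**Proof.** If the $x^j$ in (2.2) are minimizers, then so is every $g(x^1,\dots,x^k)$, because $\omega_k$ is positive. This is (a). For (b), lift $z_1,\dots,z_k$ to tuples attaining the respective minima and apply (2.2). For (c), apply (b) to a linear function whose only minimizer on $Q$ is $x$. □

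For distinct $a,b\in D$ put $T(a,b)=\{(b,a,a),(a,b,a),(a,a,b)\}$. The following theorem is the main tool of the paper.

**Theorem 2.4.** *The following are equivalent.*

(a) *$\Gamma$ is tame.*

(b) *No relation $T(a,b)$ is invariant.*

(c) *There are $p\ge3$ and $g\in\mathcal C_p$ such that*

$$g(a,\dots,a,b,a,\dots,a)=a \tag{2.3}$$

*for every position of $b$, whenever $a$ is exposed in an invariant set containing $b$.*

*Moreover, if $T(a,b)$ is invariant, then $P(I_3)$ has a triangular face that contains exactly three solutions, and these project onto $T(a,b)$ on three of the variables.*

**Proof.** We begin with the last assertion, which also gives (a) ⇒ (b). Let $T(a,b)$ be invariant. For each $f\in\mathcal C_3$ the triple $(f(b,a,a),f(a,b,a),f(a,a,b))$ lies in $T(a,b)$. The position of $b$ divides $\mathcal C_3=X(F_3)$ into three classes, and the $j$-th class contains $e_j$. The indicator $\chi_j$ of this class is the restriction of an affine function.

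Choose a linear function $c$ that is injective on $\mathcal C_3$, and let $t^j$ minimize it on the $j$-th class. Then $c-\sum_jc(t^j)\chi_j$ is nonnegative on $X(F_3)$ and vanishes only at $t^1,t^2,t^3$. It defines the required face, which is a coordinate triangle.

(b) ⇒ (c). List all triples $(B_s,a_s,b_s)$ in which $B_s\subseteq D$ is invariant, $a_s$ is exposed in $B_s$, and $b_s\in B_s$. Put $\Omega=\prod_sB_s$, $\mathbf a=(a_s)$ and $\mathbf b=(b_s)$. Adding exposing functions gives an $\omega$-convex $\varphi$ on $\Omega$ that is $0$ at $\mathbf a$ and at least $1$ elsewhere. Take an integer $p\ge\max\{3,\varphi(\mathbf b)+2\}$ and set

$$Q=\bigl\{\bigl(g(\mathbf b,\mathbf a,\dots,\mathbf a),\,g(\mathbf a,\mathbf b,\dots,\mathbf a),\dots,g(\mathbf a,\dots,\mathbf a,\mathbf b)\bigr)\ \big|\ g\in\mathcal C_p\bigr\}\subseteq\Omega^p .$$

This relation is invariant, being a projection of $X(F_p)$. It is also symmetric under permutations of its $p$ blocks. Let $M$ be the set of minimizers on $Q$ of $\varphi(y^1)+\dots+\varphi(y^p)$. It is symmetric, and it is invariant by Lemma 2.3(a).

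If the minimum is $0$, then (c) holds. Suppose that it is positive. The projection $e_1$ shows that it is at most $\varphi(\mathbf b)\le p-2$. So each member of $M$ has at least one and at most $p-2$ blocks different from $\mathbf a$. Choose a member with the largest number of such blocks, and arrange it as $(y^1,\mathbf a,\mathbf a,y^4,\dots,y^p)$ with $y^1\ne\mathbf a$. The relation

$$M'=\{(z^1,z^2,z^3)\mid(z^1,z^2,z^3,y^4,\dots,y^p)\in M\}$$

is invariant and symmetric. Each of its members has at most one block different from $\mathbf a$, by our choice. It has at least one, since $\sum_j\varphi(z^j)=\varphi(y^1)>0$.

Now minimize $c(z^1)+c(z^2)+c(z^3)$ over $M'$, where $c$ is linear and injective on $\Omega$. The minimizers form an invariant relation $\{(\mathbf z,\mathbf a,\mathbf a),(\mathbf a,\mathbf z,\mathbf a),(\mathbf a,\mathbf a,\mathbf z)\}$ with $\mathbf z\ne\mathbf a$. Projecting each block to a component with $z_s\neq a_s$ shows that $T(a_s,z_s)$ is invariant, contrary to (b).

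(c) ⇒ (a). Suppose that $\Delta=\mathrm{conv}\{v^1,v^2,v^3\}$ is a coordinate triangle, and let $i_j$ be a variable that distinguishes $v^j$. On $\Delta$, the barycentric coordinate $\beta_j$ belonging to $v^j$ is determined by the variable $i_j$. Put

$$u^t=g(\underbrace{v^1,\dots,v^1}_{t},v^2,\dots,v^2),\qquad w^t=g(\underbrace{v^1,\dots,v^1}_{t-1},v^3,v^2,\dots,v^2).$$

Since $g$ preserves faces, $w^t\in\Delta$ and $\beta_3(u^t)=0$. By Lemma 2.3(c) we may apply (2.3) in the variable $i_3$, and so $\beta_3(w^t)=0$. Furthermore, $w^t$ agrees with $u^{t-1}$ in $i_1$ and with $u^t$ in $i_2$. Hence, for $t=1,\dots,p$,

$$\beta_1(u^{t-1})=\beta_1(w^t)=1-\beta_2(w^t)=1-\beta_2(u^t)=\beta_1(u^t).$$

This is impossible, because $u^0=v^2$ and $u^p=v^1$. □

**Corollary 2.5.** *If $\Gamma$ is wild, a coordinate triangle occurs for an instance with at most $|D|^3$ variables. In particular, tameness of a finite family is decidable.*

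## 3. Calculating linear descriptions in the tame case

In this section $\Gamma$ is tame, and $p$ and $g$ are as in Theorem 2.4(c). Equation (2.3) is the near-unanimity identity, restricted to exposed values. We adapt two classical arguments for that identity (cf. [2, 7]). The additional point in the first one is that exposed values never run out.

**Lemma 3.1.** *Let $\mathcal U$ be a family of nonempty subsets of $\{1,\dots,n\}$ that includes all those of size at most $p$. For $U\in\mathcal U$ let $Q_U\subseteq D^U$ be nonempty and invariant. Suppose that $\mathrm{pr}_VQ_U=Q_V$ whenever $V\subseteq U$ and $1\le|V|\le p$. Then some $x\in D^n$ satisfies $x_U\in Q_U$ for all $U\in\mathcal U$.*

**Proof.** Call $x\in D^W$ *feasible* if, for each $U\in\mathcal U$, it agrees on $U\cap W$ with a member of $Q_U$. Call it *good* if in addition each $x_j$ is exposed in $Q_{\{j\}}$. The empty assignment is good, and so is every restriction of a good assignment. It suffices to show, by induction on $|W|$, that a good $x\in D^W$ has a good extension to any $i\notin W$.

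Let $Z$ be the set of values $z$ at $i$ for which $(x,z)$ is feasible. We first show that $Z\ne\emptyset$. If $|W|<p$, then $x$ extends to a member of $Q_{W\cup\{i\}}$, and all members of this relation are feasible.

Otherwise choose distinct $j_1,\dots,j_p\in W$. By induction, the restriction of $x$ to $W\setminus\{j_t\}$ has a feasible extension by a value $z_t$ at $i$. Put $z=g(z_1,\dots,z_p)$. For $U\ni i$, choose $y^t\in Q_U$ agreeing with the $t$-th extension wherever both are defined. In a coordinate $j\in U\cap W$, at most one of $y^1,\dots,y^p$ differs from $x_j$, and its value lies in $Q_{\{j\}}$. By (2.3), the tuple $g(y^1,\dots,y^p)\in Q_U$ agrees with $(x,z)$. Thus $z\in Z$.

It remains to find an exposed value in $Z$. Let $\varphi_j$ expose $x_j$ in $Q_{\{j\}}$, and define on $Q_{\{i\}}$

$$\psi(z)=\sum_{U\ni i}\ \min\Bigl\{\sum_{j\in U\cap W}\varphi_j(y_j)\ \Big|\ y\in Q_U,\ y_i=z\Bigr\}.$$

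This function is nonnegative with zero set $Z$, and it is $\omega$-convex by Lemma 2.3(b). Add a small linear function that is injective on $D$. The sum has a unique minimizer, which lies in $Z$ and is exposed in $Q_{\{i\}}$. □

Let $I$ be an instance whose constraints are invariant relations. This includes all instances over $\Gamma$. Let $\mathcal U$ consist of the nonempty sets of at most $p$ variables, together with the variable sets of the constraints. Let $R_U$ be the set of assignments to $U$ that satisfy all constraints with variable set $U$.

We define $\Lambda(I)$ to be the polytope of all families $\lambda=(\lambda_U)_{U\in\mathcal U}$ such that

- $\lambda_U$ is a probability distribution on $R_U$;
- the marginal of $\lambda_U$ on $V$ is $\lambda_V$ whenever $V\subseteq U$ and $1\le|V|\le p$.

This system has polynomial size, and its only inequalities are nonnegativity conditions. Let $\pi(\lambda)_i=\sum_a\lambda_{\{i\}}(a)\,a$. The next proof follows the pattern of [19], with Lemma 3.1 in place of the bounded width theorem.

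**Theorem 3.2.** $\pi(\Lambda(I))=P(I)$.

**Proof.** A solution $x$ gives a family $\delta^x\in\Lambda(I)$ of point masses with $\pi(\delta^x)=x$. For the reverse inclusion, let $\Lambda(I)\ne\emptyset$ and let $c$ be linear. Choose a minimizer $\lambda$ of $c\circ\pi$ whose support contains the supports of all minimizers. Let $Q_U$ be the support of $\lambda_U$.

Fix $k$. Let $\lambda'_U$ be the distribution of $f(y^1,\dots,y^k)$, where $f$ is drawn from $\omega_k$ and the $y^j$ from $\lambda_U$, all independently. Then $\lambda'\in\Lambda(I)$, because $R_U$ is invariant and operations act coordinatewise. By (2.1), $\pi(\lambda')=\pi(\lambda)$, so $\lambda'_U$ is supported in $Q_U$. Since $\omega_k$ is positive and $k$ was arbitrary, $Q_U$ is invariant.

The marginal conditions give $\mathrm{pr}_VQ_U=Q_V$. Lemma 3.1 now yields a solution $x$ such that the support of $\delta^x$ lies in that of $\lambda$. Thus $\lambda+\varepsilon(\lambda-\delta^x)\in\Lambda(I)$ for small $\varepsilon>0$, and the optimality of $\lambda$ gives $c(x)\le c(\pi(\lambda))$. As $c$ was arbitrary, the theorem follows. □

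The size of $\Lambda(I)$ depends on the instance. The next result removes this dependence.

**Theorem 3.3.** *Every nonempty $d$-dimensional face $F$ of a $\Gamma$-polytope satisfies $\mathrm{xc}(F)\le(d|D|+1)^p$ and $\tau(F)\le(d|D|+1)^2$.*

**Proof.** We may assume $d\ge1$. Choose a set $S$ of at most $d$ variables such that projection to $S$ is injective on the affine hull of $F$. Then $Q=\mathrm{pr}_SX(F)$ is invariant, and $\mathrm{conv}(Q)$ is affinely isomorphic to $F$. Put

$$Q'=\{x\in D^S\mid x_U\in\mathrm{pr}_UQ\ \text{ for all }U\subseteq S\text{ with }|U|\le p\}.$$

This invariant relation contains $Q$ and has the same projections to single coordinates.

Let $x$ be a vertex of $\mathrm{conv}(Q')$. By Lemma 2.3(c), each $x_j$ is exposed in $\mathrm{pr}_jQ$. We claim that $x_W\in\mathrm{pr}_WQ$ for all $W\subseteq S$. This is clear for $|W|\le p$. For larger $W$ choose distinct $j_1,\dots,j_p\in W$. By induction there are $y^t\in Q$ agreeing with $x$ on $W\setminus\{j_t\}$. By (2.3), $g(y^1,\dots,y^p)\in Q$ agrees with $x$ on $W$, which proves the claim.

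Hence $\mathrm{conv}(Q')=\mathrm{conv}(Q)$. Apply Theorem 3.2 to the instance that defines $Q'$. The number of inequalities is at most $\sum_{j\le p}\binom dj|D|^j\le(d|D|+1)^p$.

Next let $K$ be a set of vertices of $F$ any three of which form a triangular face. The sets $\{(i,v_i)\mid i\in S\}$, $v\in K$, are distinct subsets of $S\times D$. If $|K|>(d|D|+1)^2$, Proposition A.2 gives three pairs $(i_j,a_j)$, $j=1,2,3$, on which these sets have all eight traces. Choose $v^j\in K$ whose set misses the $j$-th pair and contains the other two. Then $v^1,v^2,v^3$ form a coordinate triangle, a contradiction. □

## 4. The faces that occur in the wild case

**Theorem 4.1.** *Let $\Gamma$ be wild. Given a graph $G$, one can construct in polynomial time an instance $I$ and a valid inequality defining a face of $P(I)$ that is affinely isomorphic to $\mathrm{STAB}(G)$.*

**Proof.** By Theorem 2.4, the fixed polytope $P(I_3)$ has a face $\Delta$ with exactly three solutions. Two distinguished variables take on them the values $(b,a)$, $(a,b)$ and $(a,a)$. These pairs are affinely independent, so on $\Delta$ every variable is an affine function of the distinguished ones. Let $\gamma_0$ be an affine function with integer coefficients that is nonnegative on $P(I_3)$ and vanishes exactly on $\Delta$.

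Suppose first that $G$ has no isolated node. Introduce a variable $x_s$ for each node $s$. For each edge $st$ take a copy of $I_3$ whose distinguished variables are $x_s,x_t$ and whose other variables are new. Let $\gamma$ be the sum of the copies of $\gamma_0$.

The inequality $\gamma\ge0$ is valid. The solutions with $\gamma=0$ correspond bijectively to the stable sets of $G$, by way of $\{s\mid x_s=b\}$. The correspondence is affine in both directions.

On all other solutions $\gamma\ge1$. Given a rational affine function $\sigma$ on the face $\gamma=0$, we can therefore compute a number $L$ of polynomial encoding length such that

$$\text{the minimizers of }L\gamma+\sigma\text{ on }P(I)\text{ are the minimizers of }\sigma\text{ on that face.} \tag{4.1}$$

If $G$ has isolated nodes, attach a new neighbour to each and use (4.1) to exclude the new nodes. □

**Corollary 4.2.** *Let $\Gamma$ be wild. Linear optimization over $\Gamma$-polytopes is NP-hard. For every $q\ge2$, some instance of size polynomial in $q$ has a face $F$ affinely isomorphic to $\mathrm{COR}(q)$. This face satisfies $\dim F=q(q+1)/2$, $\mathrm{xc}(F)\ge1.5^q$ and $\tau(F)=2^q$.*

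**Proof.** By (4.1), the maximum stable set problem reduces to optimization.

For the second claim, take as nodes all $0/1$ assignments to two-element subsets of $\{1,\dots,q\}$. Join two nodes if they contradict each other. The four nodes of each subset form a clique. The stable sets meeting all these cliques are the vertices of a face, and they correspond to the vectors $x\in\{0,1\}^q$. Their coordinates are the products of $x_i$ or $1-x_i$ with $x_j$ or $1-x_j$. So this face is affinely isomorphic to $\mathrm{COR}(q)$. Now use Theorem 4.1 and Proposition A.3. □

## 5. The complexity of checking adjacency

Let $\Gamma$ be tame. For a face $F$ of $P(I)$, its preimage $\tilde F$ under $\pi$ is a face of $\Lambda(I)$.

Suppose that $F$ is the smallest face containing a given rational point $y$. The fibre $\{\lambda\in\Lambda(I)\mid\pi(\lambda)=y\}$ lies in $\tilde F$ and meets its relative interior, by Proposition A.1. So the equality set of the fibre, that is, the set of inequalities tight on all of it, defines $\tilde F$. We can thus compute $\tilde F$ from $y$ in polynomial time.

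**5.1.** *Checking adjacency of two faces $F_1,F_2$ for a tame family*

(5.1.1) Write down $\Lambda(I)$.

(5.1.2) If $F_j$ is given by a valid inequality $cx\le c_0$, obtain $\tilde F_j$ by adding the equation $c\pi(\lambda)=c_0$. If it is given as a join of vertices, obtain $\tilde F_j$ from their barycenter. If one of the faces is empty, they are not adjacent.

(5.1.3) Form $\tilde F_1\cap\tilde F_2$, which is the preimage of $F_1\cap F_2$.

(5.1.4) Find relative interior points $\lambda^j$ of $\tilde F_j$. Obtain the preimage of $F_1\vee F_2$ from the point $\frac12\pi(\lambda^1+\lambda^2)$.

(5.1.5) Compute the affine hulls of the four preimages and the dimensions of their images under $\pi$. Test (1.1).

The procedure is correct by Theorem 3.2 and polynomial by Proposition A.1. Optimization over $P(I)$ is a linear program over $\Lambda(I)$. Together with Theorem 3.3, this proves Theorem 1.1(a).

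For the wild case we use an argument of Greenwell and Lovász [8] on colourings of products. Three colour classes are also used to span a complicated face in [21, Section 12].

**Theorem 5.2.** *Let $\Gamma$ be wild, and fix $0\le k\le l$ with $l\ge1$. It is coNP-hard to decide whether a $k$-face and an $l$-face of a $\Gamma$-polytope are adjacent. This holds even if each face is given both by all its vertices and by a valid inequality.*

**Proof.** We reduce from non-3-colourability of a connected graph $H$ with an edge $s_0t_0$. Let $H'$ have node set $V(H)\times\mathbb Z_3$, with $(s,i)$ joined to $(t,j)$ if $st$ is an edge of $H$ and $i\ne j$. Consider the proper colourings $h$ of $H'$ by $\mathbb Z_3$ that satisfy

$$h(t_0,1)=h(s_0,0)+1. \tag{5.1}$$

Encode a colouring by one $0/1$ coordinate for each node and colour, and let $C$ be the convex hull of these vectors. Apart from the requirement that every node receive a colour, all conditions only forbid pairs of coordinates. So $C$ is a face of a stable set polytope, defined by tight clique inequalities.

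The colourings $h_j(s,i)=i+j$, $j\in\mathbb Z_3$, are vertices of $C$. We claim that they are pairwise adjacent. Consider the face on which $h(s,i)\in\{i,i+1\}$ for all $(s,i)$. If $h(s,i)=i+1$ and $st$ is an edge, then $h(t,i+1)=i+2$. Repeating this step back and forth along $st$ reaches all six nodes over $s$ and $t$. By connectivity $h=h_1$. The face is therefore the segment $[h_0,h_1]$, and shifting colours gives the other two edges. Let $J=h_0\vee h_1\vee h_2$.

Suppose that $H$ is not 3-colourable, and let $h$ be a vertex of $C$. If no map $h(s,\cdot)$ were bijective, we could give each $s$ the value that $h(s,\cdot)$ takes at least twice. Neighbours $s,t$ would receive different values, since these values are attained at some $(s,i)$ and $(t,j)$ with $i\ne j$. That would be a 3-colouring of $H$.

Hence some $h(s,\cdot)$ is bijective. This forces $h(t,\cdot)=h(s,\cdot)$ for every neighbour $t$ of $s$, and so for every node $t$. By (5.1), $h$ is one of the $h_j$. Thus $J=C$ is a triangle.

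Suppose instead that $H$ has a 3-colouring $f$. We may assume $f(t_0)=f(s_0)+1$. The colourings $(s,i)\mapsto f(s)+j$ are three further vertices of $C$. They have the same barycenter $(\frac13,\dots,\frac13)$ as the $h_j$, so they lie in $J$. A polygon with three pairwise adjacent vertices has no others, and hence $\dim J\ge3$.

Now add $l-1$ isolated nodes to the underlying graph of the stable set polytope. This gives the face $C\times[0,1]^{l-1}$. Put

$$F_2=[h_0,h_1]\times[0,1]^{l-1},\qquad
F_1=\begin{cases}\{h_2\}\times\{0\}^{l-1}&\text{if }k=0,\\ {}[h_0,h_2]\times[0,1]^{k-1}\times\{0\}^{l-k}&\text{if }k\ge1.\end{cases}$$

These faces have dimensions $l$ and $k$, and their intersection has dimension $k-1$. Their join is $J\times[0,1]^{l-1}$. They are therefore adjacent if and only if $H$ is not 3-colourable.

Theorem 4.1 carries the configuration into a face of a $\Gamma$-polytope, which changes neither joins nor intersections. Each $F_j$ has at most $2^l$ explicitly known vertices. It is defined by tight clique and nonnegativity inequalities, so (4.1), applied to the sum of their slacks, supplies a valid inequality for it. □

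This completes the proof of Theorem 1.1(b).

**Proof of Corollary 1.2.** If $\Gamma$ is tame, Theorem 1.1(a) gives (c), (d) and (e). It also gives (b), because the dimension and $\tau$ depend only on the face lattice and $\tau(\mathrm{COR}(q))=2^q$.

If $\Gamma$ is wild, Corollary 4.2 rules out (b). It also rules out (c), since the extension complexity of a polytope is at least that of any face. If P $\ne$ NP, Corollary 4.2 and Theorem 5.2 rule out (d) and (e). □

## Appendix A

Apart from the NP-completeness of the stable set and 3-colouring problems, the proofs use the following known results.

**Proposition A.1** (cf. [1, Theorem 3.6] and [9]). *For a polytope given by a rational linear system, one can in polynomial time decide emptiness and optimize a linear function. If it is nonempty, one can also compute its equality set, its affine hull and a relative interior point. A linear map sends the relative interior of a polytope onto the relative interior of its image.*

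**Proposition A.2** [18]. *A family of more than $1+N+\binom N2$ subsets of an $N$-element set has all eight possible traces on some three elements.*

**Proposition A.3.** *The polytope $\mathrm{COR}(q)$ has dimension $q(q+1)/2$ and has $2^q$ vertices, any three of which form a triangular face* (see [6], where this is stated for the affinely isomorphic cut polytope). *Its extension complexity is at least $1.5^q$* [10].

## References

[1] A. Bachem and M. Grötschel, "Characterizations of adjacency of faces of polyhedra", *Mathematical Programming Study* 14 (1981) 1–22.

[2] K.A. Baker and A.F. Pixley, "Polynomial interpolation and the Chinese remainder theorem for algebraic systems", *Mathematische Zeitschrift* 143 (1975) 165–174.

[3] L. Barto and M. Kozik, "Constraint satisfaction problems solvable by local consistency methods", *Journal of the ACM* 61 (2014).

[4] V. Chvátal, "On certain polytopes associated with graphs", *Journal of Combinatorial Theory B* 18 (1975) 138–154.

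[5] A. Del Pia and Z. Xu, "The one-skeleton of multilinear polytopes and their standard relaxations", arXiv:2611.15785.

[6] M. Deza and M. Laurent, *Geometry of cuts and metrics* (Springer, Berlin, 1997).

[7] T. Feder and M.Y. Vardi, "The computational structure of monotone monadic SNP and constraint satisfaction", *SIAM Journal on Computing* 28 (1998) 57–104.

[8] D. Greenwell and L. Lovász, "Applications of product colouring", *Acta Mathematica Academiae Scientiarum Hungaricae* 25 (1974) 335–340.

[9] M. Grötschel, L. Lovász and A. Schrijver, *Geometric algorithms and combinatorial optimization* (Springer, Berlin, 1988).

[10] V. Kaibel and S. Weltge, "A short proof that the extension complexity of the correlation polytope grows exponentially", *Discrete & Computational Geometry* 53 (2015) 397–401.

[11] A.N. Maksimenko, "A special role of Boolean quadratic polytopes among other combinatorial polytopes", *Modeling and Analysis of Information Systems* 23 (2016).

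[12] A.N. Maksimenko, "Complexity of combinatorial optimization problems in terms of face lattices of associated polytopes", *Journal of Applied and Industrial Mathematics* 10 (2016).

[13] T. Matsui, "NP-completeness of non-adjacency relations on some 0-1 polytopes", Report METR 94-12, University of Tokyo (1994).

[14] G.L. Nemhauser and L.E. Trotter, "Properties of vertex packing and independence system polyhedra", *Mathematical Programming* 6 (1974) 48–61.

[15] M. Padberg, "The Boolean quadric polytope: some characteristics, facets and relatives", *Mathematical Programming* 45 (1989) 139–172.

[16] C.H. Papadimitriou, "The adjacency relation on the traveling salesman polytope is NP-complete", *Mathematical Programming* 14 (1978) 312–324.

[17] T. Rothvoss, "The matching polytope has exponential extension complexity", *Journal of the ACM* 64 (2017).

[18] N. Sauer, "On the density of families of sets", *Journal of Combinatorial Theory A* 13 (1972) 145–147.

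[19] J. Thapper and S. Živný, "The power of Sherali–Adams relaxations for general-valued CSPs", *SIAM Journal on Computing* 46 (2017) 1241–1279; arXiv:1606.02577.

[20] J. Thapper and S. Živný, "The limits of SDP relaxations for general-valued CSPs", *ACM Transactions on Computation Theory* 10 (2018).

[21] "Matroid valuations and the geometry of cyclic flats", preprint, arXiv:2612.43490.
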